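\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Fact}[Theorem]{Fact}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\rel}[1]{\textnormal{\textbf{#1}}}
\newcommand{\Label}{\rel{label}}
\newcommand{\Child}{\rel{child}}
\newcommand{\Desc}{\rel{desc}}
\newcommand{\As}{\rel{are\_siblings}}
\newcommand{\Fc}{\rel{firstchild}}
\newcommand{\Ns}{\rel{nextsibling}}
\newcommand{\Ls}{\rel{lastsibling}}
\newcommand{\Root}{\rel{root}}
\newcommand{\Leaf}{\rel{leaf}}
\newcommand{\Lvl}{\rel{samelevel}}
\newcommand{\Path}{\rel{samepath}}
\newcommand{\Suc}{\rel{succ}}
\newcommand{\I}[1]{\mathit{#1}}
\newcommand{\cc}[1]{\textnormal{\textsc{#1}}}
\newcommand{\Feps}{\mathbf{F}_{\varepsilon_0}}

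\begin{document}

\title{Monadic datalog containment on trees\\ with an equal-level predicate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frochaux and Schweikardt proved that containment of monadic datalog queries
is decidable on a range of representations of finite unranked trees, by a
translation into monadic second-order logic. We add the predicate ``$x$ and
$y$ have the same depth'', which makes that logic undecidable, and classify
containment for each of their representations, with the alphabet as part of
the input. The problem is \cc{Expspace}-complete on unordered trees with the
child relation and, optionally, root and leaf. It is undecidable on all the
other representations.

In the absence of the descendant relation, decidability returns if the
contained query does not use the new predicate in recursive rules. With a
sibling relation, the problem is then \cc{Ackermann}-complete. Under the same
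restrictions it remains decidable for every chain of equivalences that compare
root paths letter by letter, and it is $\Feps$-hard when the chain is part of
the input.
\end{abstract}

\section{Introduction}

Monadic datalog on trees is closely tied to monadic second-order logic (MSO).
On ordered trees, suitably represented, the two define the same unary queries
\cite{GK}. Frochaux and Schweikardt \cite{FS13} compared many representations
of ordered and unordered trees. Answering a question of Abiteboul
\emph{et al.}\ \cite{ABMW}, they showed that query containment is decidable for
all of them, because MSO is. For the main representations, the problem was
later shown to be \cc{Exptime}-complete without the descendant relation and
2\cc{Exptime}-complete with it \cite{FGS,FS16}. Decidable cases on data trees
have been traced back to MSO as well, through counterexamples of bounded
clique-width \cite{BMW}.

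It is natural to ask whether containment can be decided where MSO cannot. An
obvious test case is the \emph{same generation} query, the textbook example of
non-monadic recursion. On a tree it relates the nodes of equal depth. With this
\emph{equal-level} predicate MSO is undecidable (cf.\ \cite{LS}), although
quantification over chains of the infinite binary tree remains decidable
\cite{Thomas}.

This paper classifies the problem ``is $Q_1$ contained in $Q_2$?'' for every
representation of \cite{FS13}, extended by the equal-level predicate. We call a
query \emph{flat} if it does not use the new predicate in recursive rules.
\begin{center}
\begin{tabular}{l|l|l}
representation & $Q_1$ arbitrary & $Q_1$ flat\\ \hline
child, optionally root and leaf & \cc{Expspace}-compl. & \cc{Expspace}-compl.\\
with siblings, without descendant & undecidable & \cc{Ackermann}-compl.\\
with descendant & undecidable & undecidable
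\end{tabular}
\end{center}
Here ``with siblings'' means that the next-sibling relation or the unordered
sibling relation of \cite{FS13} is present. The query $Q_2$ is arbitrary in the
upper bounds and non-recursive in the lower bounds. Thus the choice of
representation, which has no effect on decidability in \cite{FS13}, now
determines it.

The middle row is the most delicate. A rule can demand that some branch ends on
a given level, but it cannot demand that only one does. Branches therefore
behave like the tokens of a lossy counter, which suggests decidability. For
flat $Q_1$ this is correct. In general it is not: the mere fact that a
derivation has no cycles can force the branches to behave as a perfect queue
(Lemma~\ref{lem:queue}).

We also treat equivalences that compare the labels on two root paths. On
unordered trees with the child relation, one such equivalence keeps containment
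decidable, and two can make it undecidable. For flat $Q_1$ and without the
descendant relation, any chain of them can be allowed.

These equivalences are known in epistemic logic as synchronous perfect recall
\cite{HV}, and fixpoint logics and automata that jump along them are studied in
\cite{DMP}. We are not aware of earlier work on datalog containment on trees in
their presence. Our upper bounds build on the subset construction for imperfect
information \cite{Reif}, on techniques for two-way automata \cite{Vardi}, and
on well-structured systems \cite{ACJT}. Well-quasi-orders were combined with
lossy lower bounds in a similar way for modal logics with expanding domains
\cite{GKWZ} and for nested data \cite{DT}.

Section~\ref{sec:prelim} introduces the notation and states the results.
Section~\ref{sec:nf} provides a normal form.
Section~\ref{sec:plain} deals with the first row of the table,
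Section~\ref{sec:undec} with the undecidable cases, and
Section~\ref{sec:flat} with flat queries.
Section~\ref{sec:equiv} draws conclusions for equivalence and satisfiability.

\section{Preliminaries}\label{sec:prelim}

\subsection{Trees and their Representations}

Trees are finite, ordered and unranked, and each node carries one label from a
finite alphabet $\Sigma$. A \emph{level} is the set of all nodes of one depth.
We use the unary relations $\Label_a$ ($a\in\Sigma$), $\Root$, $\Leaf$ and
$\Ls$, with their usual meaning. The atoms $\Child(x,y)$, $\Fc(x,y)$,
$\Ns(x,y)$ and $\Desc(x,y)$ say that $y$ is a child, the first child, the next
sibling and a proper descendant of $x$, respectively. The atom $\As(x,y)$ says
that $x$ and $y$ are distinct and have the same parent.

Let $\tau_u$ consist of the label relations and $\Child$, and let $\tau_o$
consist of the label relations, $\Fc$ and $\Ns$. As in \cite{FS13}, a
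\emph{representation} is one of the schemas
\[
\begin{array}{ll}
 \tau_u\cup M, & M\subseteq\{\Desc,\As,\Root,\Leaf\},\\
 \tau_o\cup M, & M\subseteq\{\Child,\Desc,\Root,\Leaf,\Ls\}.
\end{array}
\]
Those in the first line ignore the order, so they represent unordered trees.
A representation is \emph{local} if it does not contain $\Desc$. It is
\emph{plain} if it is $\tau_u\cup M$ with $M\subseteq\{\Root,\Leaf\}$.

\subsection{Path Equivalences}

The \emph{root path} of a node $v$ is the word of labels from the root to $v$,
both included. Let $E$ be an equivalence relation on $\Sigma$. The \emph{path
equivalence} $\sim_E$ relates two nodes if their root paths have the same
length and are $E$-equivalent letter by letter. For $E=\Sigma\times\Sigma$ we
call it $\Lvl$, and for the identity we call it $\Path$. A \emph{chain} is a
list $\sim_1,\dots,\sim_k$ of path equivalences given by
$E_1\supseteq\dots\supseteq E_k$.

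The classes of a path equivalence $\sim_E$ form a tree $T/{\sim_E}$. Indeed,
each class other than that of the root is obtained from a class $K$ by taking
all children of members of $K$ whose labels lie in one fixed $E$-class.

\subsection{Monadic Datalog}

A \emph{query} $Q$ is a datalog program whose intensional predicates are all
unary, together with an intensional answer predicate. An intensional predicate
without rules is empty. We write $Q(T)$ for the set of nodes at which the
answer predicate holds in the least fixpoint on $T$. A fact is \emph{derived
before} another if it appears at an earlier stage of the fixpoint iteration. We
use two standard properties, both proved in \cite{FS13}: queries are preserved
under homomorphisms, and they can be translated effectively into MSO.

The head predicate of a rule \emph{depends on} its body predicates, and we
close this relation reflexively and transitively. A rule is \emph{recursive} if
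one of its body predicates depends on its head predicate. A query is
\emph{flat} if none of its recursive rules contains a path equivalence. It may
still use any recursion along the other relations, also over predicates that
were defined by means of path equivalences.

\subsection{The Query Containment Problem}

We write $Q_1\subseteq Q_2$ if $Q_1(T)\subseteq Q_2(T)$ for all
$\Sigma$-labeled trees $T$. A tree for which this fails is a
\emph{counterexample}. The \emph{query containment problem} (QCP) asks whether
$Q_1\subseteq Q_2$. Its input consists of $\Sigma$, the two queries, and the
relations $E$ of the path equivalences they use.

\cc{Ackermann} is the class of problems decidable in time $A(p(n))$, where $A$
is Ackermann's function and $p$ is primitive recursive. Completeness refers to
primitive recursive reductions. The much larger class $\Feps$ is its analogue
at level $\varepsilon_0$ of the fast-growing hierarchy; see \cite{Schmitz}.

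\begin{Theorem}\label{thm:level}
Let $\tau$ be a representation. The QCP over $\tau\cup\{\Lvl\}$ has the
following status.
\begin{enumerate}[(a)]
\item If $\tau$ is plain, it is \cc{Expspace}-complete, both in general and
      for flat $Q_1$.
\item If $\tau$ is local but not plain, it is undecidable in general, and
      \cc{Ackermann}-complete for flat $Q_1$.
\item If $\tau$ contains $\Desc$, it is undecidable, even for flat $Q_1$.
\end{enumerate}
\end{Theorem}

\begin{Theorem}\label{thm:path}
\begin{enumerate}[(a)]
\item Over a plain representation with one path equivalence, the QCP is in
      3\cc{Exptime}. Over $\tau_u\cup\{\Lvl,\Path\}$ it is undecidable.
\item Over a local representation with a chain of path equivalences given in
      the input, the QCP for flat $Q_1$ is decidable. If the representation is
      not plain, this problem is $\Feps$-hard.
\end{enumerate}
\end{Theorem}

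In all our lower bounds, $Q_2$ is an \emph{error query}. This is a
non-recursive query that selects all nodes if one of finitely many conjunctive
patterns, the \emph{errors}, occurs in the tree, and no node otherwise. A
counterexample is then just an error-free tree $T$ with $Q_1(T)\neq\emptyset$.

A \emph{tiling system} consists of a finite set $\Theta$ of tiles, relations
$H,V\subseteq\Theta^2$, and tiles $t_{\rm in},t_{\rm fin}$. A \emph{solution}
fills a finite rectangle with tiles so that horizontal neighbours are in $H$,
vertical neighbours are in $V$, the top left tile is $t_{\rm in}$, and the
bottom right tile is $t_{\rm fin}$.

\begin{Fact}[Folklore, cf.\ \cite{vEB}]\label{fact:tiling}
It is undecidable whether a tiling system has a solution. For $n$ given in
unary, it is \cc{Expspace}-complete whether it has a solution of width $2^n$.
\end{Fact}

\section{A Normal Form}\label{sec:nf}

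A \emph{jump} is a rule $J(x)\leftarrow x\sim y,\,P(y)$, where $\sim$ is a path
equivalence, $P$ is intensional, and $J$ is the head of no other rule.

\begin{Lemma}\label{lem:nf}
Let $\tau$ be local. Every query over $\tau$ and a chain can be translated into
an equivalent query over $\tau\cup\{\Child,\Root\}$ and the same chain, in which
path equivalences occur only in jumps. Flatness is preserved. If $\tau$ is
plain, then every other rule can be given one of the forms
\[
\begin{array}{l}
 P(x)\leftarrow R_1(x),\dots,R_r(x),\\
 P(x)\leftarrow\Child(y,x),\,P'(y),\qquad
 P(x)\leftarrow\Child(x,y),\,P'(y),
\end{array}
\]
with $P'$ intensional; we call these \emph{node rules}, \emph{down rules} and
\emph{up rules}. The translation takes exponential time, and polynomial time if
$\Lvl$ is the only path equivalence.
\end{Lemma}

\begin{proof}
\emph{Step 1: connected bodies.} Suppose that a connected component $\beta$ of
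a body does not contain the head variable $x$. Choose a variable $y$ of $\beta$
and a fresh predicate $N$. Add the rule $N(y)\leftarrow\beta$ and two rules that
spread $N$ up and down along $\Child$, and replace $\beta$ by $N(x)$.

Now consider a connected rule. Since $\tau$ is local, each binary atom
prescribes the difference between the depths of its arguments. If these
prescriptions are inconsistent, we delete the rule. Otherwise they give every
variable $z$ a relative depth $d(z)\ge0$, with minimum~$0$. Steps 2 and 3 apply
to the rules that contain a path equivalence.

\emph{Step 2: moving the equivalences to the top.} Make two copies of the rule.
The first covers the valuations that send the variables of relative depth $0$
to the root. The second covers the other valuations, and in it we increase every
$d(z)$ by one. In both copies, add for every variable $z$ a $\Child$-path
$z^0,\dots,z^{d(z)}=z$ of otherwise fresh variables. Split the rule into cases
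according to the labels of all its variables. In each case, an atom $y\sim_i z$
is either false because of the labels, and then the case is deleted, or it is
equivalent to $y^0\sim_i z^0$, and then it is replaced by this atom. For $\Lvl$
no case distinction is needed.

In the first copy, identify all variables $z^0$, require them to be the root,
and delete the equivalence atoms.

\emph{Step 3: removing cycles.} In the second copy, split the body without its
equivalence atoms into connected components $C$. Sibling atoms occur only at
relative depth at least $1$. Hence all variables of $C$ have the same ancestor
at relative depth $0$, and we may identify the variables $z^0$ of $C$ into one
variable $t_C$. The equivalence atoms form a connected multigraph on the
variables $t_C$. Since the equivalences form a chain, a coarsest atom on a cycle
follows from the other atoms of the cycle. So we can delete atoms until a tree
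remains. Root this tree at the component of the head variable.

For each other component $C$, joined to its parent by $\sim_i$, introduce fresh
predicates and the rules
\[
 A_C(t_C)\leftarrow C,\ J_{C_1}(t_C),\dots,J_{C_r}(t_C),
 \qquad J_C(x)\leftarrow x\sim_i y,\ A_C(y),
\]
where $C_1,\dots,C_r$ are the children of $C$. For the root component use the
first rule, with the original head. These steps create no new dependencies
between old predicates, and the jumps that replace a non-recursive rule are
non-recursive. So flatness is preserved.

\emph{Step 4: plain representations.} In a rule that is not a jump, identify
$y$ and $y'$ whenever $\Child(y,z)$ and $\Child(y',z)$ occur. The body becomes a
tree. Evaluate it from its leaves towards the head variable, with fresh
predicates for its variables and edges. A predicate that holds everywhere, if
needed, is defined from the labels.
\end{proof}

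\section{Query Containment for Plain Representations}\label{sec:plain}

\subsection{The Upper Bound}

\begin{Proposition}\label{prop:plain-upper}
Over a plain representation with one path equivalence $\sim_E$, the QCP is in
3\cc{Exptime}. For $\Lvl$ it is in \cc{Expspace}.
\end{Proposition}

\begin{proof}
Bring $Q_1$ and $Q_2$ into the form of Lemma~\ref{lem:nf}, with disjoint sets of
intensional predicates and with answer predicates $\I{Ans}_1,\I{Ans}_2$. Let $n$
be the size of the resulting input. For a set $A$ of predicates, let
$\mathrm{down}_i(A)$ be the set of heads of those down rules of $Q_i$ whose
intensional body predicate is in $A$. Define $\mathrm{up}_i(A)$ likewise.

\emph{Profiles.} A \emph{colour} is a set $c$ that consists of exactly one
label predicate, possibly $\Root$ and $\Leaf$, and some intensional predicates
of $Q_2$, and that is closed under the node rules of $Q_2$. We write
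$c\rhd c'$ if
\[
 \Leaf\notin c,\quad \Root\notin c',\quad
 \mathrm{down}_2(c)\subseteq c',\quad \mathrm{up}_2(c')\subseteq c .
\]
A \emph{profile} is a finite tree $U$ with a non-empty set $D(u)$ of colours at
each node $u$, subject to the following conditions.
\begin{enumerate}[(P1)]
\item The root has exactly one colour, and this colour contains $\Root$.
\item The labels in $D(u)$ lie in one $E$-class, and siblings in $U$ have
      different $E$-classes.
\item If $c\in D(u)$ and $\Leaf\notin c$, then $c\rhd c'$ for some colour $c'$
      at some child of $u$.
\item For every jump $J(x)\leftarrow x\sim_E y,P(y)$ of $Q_2$, if some colour
      in $D(u)$ contains $P$, then all colours in $D(u)$ contain $J$.
\end{enumerate}
The \emph{unfolding} $T^*$ of a profile is the tree of all sequences
$(u_0,c_0)\cdots(u_\ell,c_\ell)$ in which $u_0,\dots,u_\ell$ is a path from the
root of $U$, $c_j\in D(u_j)$, and $c_j\rhd c_{j+1}$. Such a node has \emph{kind}
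$(u_\ell,c_\ell)$, colour $c_\ell$, and the label given by $c_\ell$. By (P1) and
(P3), the colours describe the root and the leaves of $T^*$ correctly. By (P2),
nodes of kinds $(u,c)$ and $(u',c')$ are $\sim_E$-equivalent iff $u=u'$.

We claim that $Q_1\not\subseteq Q_2$ iff there is a profile such that
\begin{equation}\label{eq:goal}
 Q_1(T^*)\text{ contains a node whose colour does not contain }\I{Ans}_2 .
\end{equation}
The colouring of any unfolding is closed under all rules of $Q_2$, so it
contains their least fixpoint. Hence \eqref{eq:goal} makes $T^*$ a
counterexample. Conversely, let $T$ be a counterexample. Colour every node by
the predicates that really hold there, let $U=T/{\sim_E}$, and let $D(u)$ be the
set of colours in the class $u$. This is a profile. Sending a node to the
sequence of classes and colours on the path to it is a colour-preserving
homomorphism $T\to T^*$, and \eqref{eq:goal} follows.

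\emph{Evaluating $Q_1$ on the profile.} We define a monadic program on $U$. Its
predicates are indexed by colours and by sets $A,B$ of intensional predicates
of $Q_1$, and they have the following intended meaning in $T^*$.
\begin{itemize}
\item $\I{Imp}_{c,A,B}(u)$: we have $c\in D(u)$, and every node of kind $(u,c)$
      that satisfies all of $A$ satisfies all of $B$.
\item $\I{Occ}_{c,A}(u)$: some node of kind $(u,c)$ satisfies all of $A$.
\end{itemize}
We start from the facts $\I{Imp}_{c,A,A}(u)$ for $c\in D(u)$, and use the rules
\begin{align}
\I{Imp}_{c,A,B\cup\{P\}}(u)&\leftarrow \I{Imp}_{c,A,B}(u),\label{r:node}\\
\I{Imp}_{c,A,B\cup\{J\}}(u)&\leftarrow
   \I{Imp}_{c,A,B}(u),\ \I{Occ}_{c',B'}(u),\label{r:jump}\\
\I{Imp}_{c,A,B\cup\mathrm{up}_1(B')}(u)&\leftarrow
   \I{Imp}_{c,A,B}(u),\ \Child(u,u'),\
   \I{Imp}_{c',\mathrm{down}_1(B),B'}(u'),\label{r:up}\\
\I{Occ}_{c,B}(u)&\leftarrow \Root(u),\ \I{Imp}_{c,\emptyset,B}(u),\label{r:root}\\
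\I{Occ}_{c',B'}(u')&\leftarrow
   \I{Occ}_{c,B}(u),\ \Child(u,u'),\
   \I{Imp}_{c',\mathrm{down}_1(B),B'}(u').\label{r:down}
\end{align}
Rule \eqref{r:node} is present if $Q_1$ has a node rule with head $P$ and all
body predicates in $B\cup c$. Rule \eqref{r:jump} is present if $Q_1$ has a jump
with head $J$ and intensional body predicate in $B'$. Rules \eqref{r:up} and
\eqref{r:down} are present if $c\rhd c'$. By induction on the derivation, every
derived fact is true in its intended meaning.

For the converse, choose for each $u$, $c\in D(u)$ and $A$ an inclusion-maximal
set $B$ such that $\I{Imp}_{c,A,B}(u)$ is derived, and call it
$\mathrm{cl}_{u,c}(A)$. It contains $A$. For a node $v$ of kind $(u,c)$, put
$F(v)=\mathrm{cl}_{u,c}(\emptyset)$ if $v$ is the root, and
$F(v)=\mathrm{cl}_{u,c}(\mathrm{down}_1(F(v')))$ if $v$ has parent $v'$. By
\eqref{r:root} and \eqref{r:down}, the fact $\I{Occ}_{c,F(v)}(u)$ is derived.
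The assignment $F$ is closed under the down rules of $Q_1$ by construction. By
maximality and \eqref{r:node}--\eqref{r:up}, it is closed under the node rules,
the jumps and the up rules. So it contains the least fixpoint of $Q_1$ on $T^*$.
Consequently, \eqref{eq:goal} holds iff some \emph{goal fact}
$\I{Occ}_{c,B}(u)$ with $\I{Ans}_1\in B$ and $\I{Ans}_2\notin c$ is derived.

\emph{The algorithm.} The new program has size $2^{O(n)}$, and each rule
instance concerns one node or one edge of $U$. A \emph{certificate} gives each
node a linearly ordered set of facts, and each edge a linear order on the facts
at its two ends that extends their two orders. Every listed fact must be a
starting fact, or be \emph{justified} by a rule instance whose intensional body
facts precede it in the order of the node or edge concerned.

The derived facts have a certificate: order them by the stage at which they are
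derived, breaking ties globally. Conversely, two linear orders that agree on
their common elements have a common extension. Adding the edges of $U$ one at a
time, we can therefore merge all orders of a certificate into one. Hence all its
facts are derived.

An alternating machine guesses a profile and a certificate from the root
downwards. At a node $u$ it stores $D(u)$, the ordered facts at $u$, which of
them are justified by the edge above $u$, and whether a goal fact still has to
be found at or below $u$. It guesses these data for the at most $|\Sigma|$
children, together with the orders of the edges. It checks all conditions at
$u$ and branches universally to the children. This takes space $2^{O(n)}$, so
the problem is solvable in time doubly exponential in $n$, which is triply
exponential in the original input.

For $\Lvl$, the number $n$ is polynomial in the input, and $U$ is a path by
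(P2). The machine is then nondeterministic, and Savitch's theorem applies.
\end{proof}

\subsection{The Lower Bound}

\begin{Proposition}\label{prop:plain-lower}
The QCP over $\tau_u\cup\{\Lvl\}$ is \cc{Expspace}-hard for flat $Q_1$.
\end{Proposition}

\begin{proof}
We encode a tiling of width $2^n$ row by row as a sequence of \emph{blocks},
each consisting of an $n$-bit column number and a tile. The alphabet contains
$0$, $1$, a start symbol $\$$, the tiles, and a marked copy of each tile. The
errors are a node labeled $\$$ that has a parent, and two nodes on one level
whose labels differ after erasing marks.

Let $K$ consist of the words $\$w$ where $w$ is an unmarked encoding of a tiling
that satisfies all conditions except possibly $V$. Let $K'$ consist of the words
$\$w$ where $w$ is a sequence of blocks such that
\begin{itemize}
\item exactly one block has a marked tile, and exactly one of the blocks after
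      it has column number $0$, and
\item the marked block and the last block have the same column number, and
      their tiles are related by $V$.
\end{itemize}
Each of $K$ and $K'$ is an intersection of $O(n)$ languages of automata of
polynomial size: one automaton for each bit of the column number, and one for
the remaining conditions. A program can run these automata downwards from the
label $\$$. On error-free trees it can thus select the nodes whose root path is
in $K$, or in $K'$, without using $\Lvl$.

Let $\I{Ok}(x)$ hold if $x$ carries no tile, or if its root path has just one
block with column number $0$, or if $x$ is on the level of a node whose root
path is in $K'$. Let $Q_1$ select the nodes whose root path is in $K$ and passes
only through nodes that satisfy $\I{Ok}$. This query is flat.

In an error-free tree, all root paths agree up to marks and length. So a node
selected by $Q_1$ yields a tiling in which every tile outside the first row fits
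the tile $2^n$ blocks earlier, that is, a solution. Conversely, given a solution,
attach to a root labeled $\$$ one path with its encoding, and one suitably
marked prefix of this encoding for each block outside the first row. The result
is a counterexample.
\end{proof}

Propositions~\ref{prop:plain-upper} and~\ref{prop:plain-lower} prove
Theorem~\ref{thm:level}(a) and the upper bound in Theorem~\ref{thm:path}(a).

\section{Undecidability for the Other Representations}\label{sec:undec}

\subsection{Terms and Combs}

Let $\Gamma$ be an alphabet whose letters have arity $0$, $1$ or $2$. A
\emph{term} is a $\Gamma$-labeled tree in which the number of children of each
node is the arity of its label. A \emph{term query} may use the labels, $\Root$,
path equivalences, and the relations $\Suc_1$ and $\Suc_2$ that lead to the
first and the second child. It is \emph{satisfiable} if it selects a node of
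some term.

\begin{Lemma}\label{lem:terms}
\begin{enumerate}[(a)]
\item Let $\tau$ contain $\As$ or include $\tau_o$. Satisfiability of term
      queries reduces in polynomial time to non-containment over $\tau$ with
      path equivalences. The reduction turns $\Lvl$ into $\Lvl$, chains into
      chains, and a flat query into a flat $Q_1$.
\item Satisfiability of term queries whose only path equivalence is $\Lvl$
      reduces to non-containment over $\tau_u\cup\{\Lvl,\Path\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $\Sigma=\Gamma\times\{0,1,2\}$. We encode a term by adding to each label the
\emph{position} of the node, which is $0$ for the root and $i$ for an $i$-th
child. Non-recursive rules define the $\Gamma$-labels and predicates
$\I{Pos}_i$ for the positions. We replace $\Root$ by $\I{Pos}_0$, and lift
equivalences from $\Gamma$ to $\Sigma$ by ignoring positions.

(a) In the unordered case, replace $\Suc_i(x,y)$ by
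$\Child(x,y),\I{Pos}_i(y)$. In the ordered case, replace $\Suc_1(x,y)$ by
$\Fc(x,y)$, and $\Suc_2(x,y)$ by $\Fc(x,z),\Ns(z,y)$ with $z$ fresh. Let
$\I{Term}(x)$ be derived if the label of $x$ has arity $r$ and, for each
$i\in\{1,\dots,r\}$, some $\Suc_i$-successor of $x$ satisfies $\I{Term}$. The
query $Q_1$ returns the answers of the given query, provided that some node
satisfies $\I{Pos}_0$ and $\I{Term}$.

The errors are a node of position $0$ that is not the root, and a node of arity
$r$ that has at least $r+1$ children. Both can be expressed with $\Child$ and
$\As$, and also with $\Fc$ and $\Ns$. The encoding of a term is error-free.
Conversely, in an error-free tree with $Q_1(T)\ne\emptyset$, induction from the
root shows that every node satisfies $\I{Term}$ and has no children except its
required successors. So $T$, read through the replacements above, is a term.

(b) Replace $\Suc_i(x,y)$ by $\Path(x,z),\Child(z,y),\I{Pos}_i(y)$, and define
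$Q_1$ as before. The errors are a non-root node of position $0$, a
$\Suc_i$-successor of a node of arity less than $i$, and two $\Suc_i$-successors
of one node that have different labels. On the encoding of a term, $\Path$ is
equality, so nothing changes.

On an arbitrary tree, the labels, the relations $\Suc_i$ and $\Lvl$ are the
inverse images of the corresponding relations of $T/\Path$. The quotient map and
each of its sections are homomorphisms for these relations. Hence the derived
predicates are inverse images too. If $T$ is error-free and
$Q_1(T)\neq\emptyset$, then $T/\Path$ encodes a term on which the given query
selects a node.
\end{proof}

A \emph{comb} is a term of the following shape. Its \emph{spine} is a path
$x_1,\dots,x_{m+1}$ from the root along $\Suc_2$, where $x_{m+1}$ has the
nullary label $\bot$. The labels of $x_1,\dots,x_m$ form the \emph{spine word}.
For $i\le m$, the subtree at the first child of $x_i$ is a path without $\bot$,
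called the \emph{thread} of $x_i$. Its leaf is the \emph{end} of the thread.
Note that each level contains at most one spine node.

\begin{Remark}\label{rem:comb}
A term query can check that the term is a comb, that the spine word is accepted
by a given finite automaton, that each thread is accepted by a given automaton
depending on the label of its spine node, and that every node satisfies a given
predicate $\I{Ok}$. It runs the automata from the leaves upwards and tests
$\I{Ok}$ at each step. This takes polynomially many rules, none of which
contains a path equivalence. If $\I{Ok}$ is defined without recursion, the query
is flat.
\end{Remark}

\subsection{A Perfect Queue}

\begin{Lemma}\label{lem:queue}
Satisfiability of term queries with $\Lvl$ as their only path equivalence is
undecidable.
\end{Lemma}

\begin{proof}
Fix a tiling system. The spine letters are triples $(t,f,r)$ with $t\in\Theta$,
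$f\subseteq\{\mathrm{first},\mathrm{last}\}$ and $r\in\{1,2,3\}$. Let $R$ be the
regular language of all concatenations of non-empty rows, possibly of different
lengths, such that each row respects $H$, the flags $f$ mark exactly the first
and the last letter of each row, the letters of the $j$-th row have
$r=\min(j,3)$, the first tile is $t_{\rm in}$, and the last tile is
$t_{\rm fin}$. Let $W$ relate $(t,f,r)$ to $(t',f',r')$ if
\[
 (t,t')\in V,\qquad f'=f,\qquad r'=\min(r+1,3).
\]
Let $c_1\cdots c_m\in R$, and let $w$ be the length of its first row. This word
lists a solution iff
\begin{equation}\label{eq:shift}
 (c_{j-w},c_j)\in W\qquad\text{for all $j$ with }w<j\le m,
\end{equation}
since \eqref{eq:shift} makes the flags periodic and so gives all rows length
$w$. Note also that $(c_i,c_{w+1})\in W$ implies $i=1$.

Threads consist of unary letters $\bullet$ and a nullary letter $\circ$.
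Consider the following rules, where $c$ ranges over the spine letters and
$(c,c')$ over $W$.
\[
\begin{array}{rcl}
\I{Send}(x)&\leftarrow&\Root(x)\\
\I{Send}(y)&\leftarrow&\Root(x),\ \Suc_2(x,y)\\
\I{Send}(z)&\leftarrow&\I{Ack}(x),\ \Suc_2(x,y),\ \I{Send}(y),\ \Suc_2(y,z)\\[.5ex]
\I{Msg}_c(y)&\leftarrow&\I{Send}(x),\ \Label_c(x),\ \Suc_1(x,y)\\
\I{Msg}_c(y)&\leftarrow&\I{Msg}_c(x),\ \Suc_1(x,y)\\
\I{Got}(x)&\leftarrow&\Label_{c'}(x),\ \Lvl(x,y),\ \Label_\circ(y),\ \I{Msg}_c(y)\\[.5ex]
\I{Ack}(y)&\leftarrow&\Label_\circ(y),\ \Lvl(y,x),\ \Suc_2(x,x'),\ \I{Got}(x')\\
\I{Ack}(x)&\leftarrow&\Suc_1(x,y),\ \I{Ack}(y)
\end{array}
\]
Informally, each spine node sends its label down its thread. A message is
acknowledged only when the \emph{next} level has received a message, and message
$i+2$ is sent only after message $i$ has been acknowledged. Using
Remark~\ref{rem:comb}, let the query check that the term is a comb with spine
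word in $R$, and that $\I{Got}$ holds at all spine nodes with $r\ge2$, that is,
at $x_{w+1},\dots,x_m$.

Suppose that there is a solution. Write it on the spine and give every thread
$w$ nodes. For $i\le m-w$, the thread of $x_i$ ends on the level of $x_{i+w}$,
so $\I{Send}(x_i)$ yields $\I{Got}(x_{i+w})$ by \eqref{eq:shift}. The facts
$\I{Send}(x_1)$ and $\I{Send}(x_2)$ hold. If $i+2\le m-w$, then
$\I{Send}(x_{i+1})$ yields $\I{Got}(x_{i+w+1})$, then $\I{Ack}(x_i)$, and then
$\I{Send}(x_{i+2})$. By induction, all required facts are derived.

Conversely, suppose that the query accepts a comb with spine word
$c_1\cdots c_m$. For $w<j\le m$, choose a rule instance that derives
$\I{Got}(x_j)$ for the first time. It uses the end of the thread of some node
$x_{g(j)}$. This thread ends on the level of $x_j$, we have
$(c_{g(j)},c_j)\in W$, and $\I{Send}(x_{g(j)})$ is derived before
$\I{Got}(x_j)$. A thread has only one end, so $g$ is injective. Moreover,
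$g(w+1)=1$ if $m>w$. We claim that
\[
 g(j+1)\le g(j)+1\qquad\text{for }w<j<m.
\]
Assume that $g(j+1)\ge g(j)+2$. For $i\geq3$, the fact $\I{Send}(x_i)$ can only
be derived after $\I{Send}(x_{i-1})$ and $\I{Ack}(x_{i-2})$. Hence
$\I{Ack}(x_{g(j)})$ is derived before $\I{Send}(x_{g(j+1)})$, which is derived
before $\I{Got}(x_{j+1})$. But the thread of $x_{g(j)}$ ends on the level of
$x_j$, so $\I{Ack}(x_{g(j)})$ can only be derived after $\I{Got}(x_{j+1})$. This
contradiction proves the claim.

If $g$ maps $w+1,\dots,j$ to $1,\dots,j-w$, then injectivity and the claim force
$g(j+1)=j+1-w$. So $g(j)=j-w$ for all $j$, and \eqref{eq:shift} holds. The lemma
follows from Fact~\ref{fact:tiling}.
\end{proof}

Lemmas~\ref{lem:terms} and~\ref{lem:queue} prove the undecidability statements
in Theorem~\ref{thm:level}(b) and Theorem~\ref{thm:path}(a).

\subsection{The Descendant Relation}

With $\Desc$, a single rule can compare neighbouring threads, and the usual
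encoding of a grid applies.

\begin{proof}[Proof of Theorem~\ref{thm:level}(c)]
Express $\Suc_1$ and $\Suc_2$ over $\tau_u$ or $\tau_o$ as in
Lemma~\ref{lem:terms}(a). We encode a tiling by a comb whose $i$-th thread
consists of a letter $\#$ followed by the $i$-th column. The last tile of each
column is flagged. The query $Q_1$ checks, without $\Lvl$, that by following
$\Suc_1$ and $\Suc_2$ from some node one can find such a comb whose columns
respect $V$, $t_{\rm in}$ and $t_{\rm fin}$. The columns need not have the same
length. The errors are the patterns
\[
\begin{array}{l}
 \Suc_1(x,p),\ \Suc_2(x,x'),\ \Suc_1(x',p'),\\
 \Desc(p,y),\ \Desc(p',z),\ \Suc_1(z',z),\ \Lvl(y,z')
\end{array}
\]
in which $y$ and $z$ carry tiles that are not related by $H$, or of which
exactly one is flagged.

Within a comb, the displayed atoms match exactly the $j$-th tiles of two
consecutive columns, for any $j$. So the encoding of a solution is a
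counterexample. Conversely, in an error-free tree, consecutive columns of a comb
found by $Q_1$ have the same length and respect $H$. They form a solution.
\end{proof}

\section{Query Containment for Flat Queries}\label{sec:flat}

\subsection{Decidability}\label{sec:flat-dec}

Let $\tau$ be local, let $\sim_1,\dots,\sim_k$ be a chain, and let $Q_1$ be
flat. Adding an equivalence if necessary, we assume that $\sim_1$ is $\Lvl$. We
bring both queries into the form of Lemma~\ref{lem:nf}, with disjoint sets of
intensional predicates.

\begin{Lemma}\label{lem:colouring}
A tree is a counterexample iff the intensional predicates have an
interpretation with the following properties.
\begin{enumerate}[(i)]
\item It is the least fixpoint of the rules other than jumps, when the heads of
      the jumps are regarded as extensional. Moreover, some node satisfies
      $\I{Ans}_1$ but not $\I{Ans}_2$.
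\item For every jump $J(x)\leftarrow x\sim_i y,P(y)$, a node satisfies $J$ iff
      its $\sim_i$-class contains a node that satisfies $P$.
\end{enumerate}
\end{Lemma}

\begin{proof}
On a counterexample, the true least fixpoint has these properties. Conversely,
take an interpretation that has them. It is closed under all rules, so it
contains the least fixpoint of $Q_2$. It equals the least fixpoint of $Q_1$, by
induction along the strongly connected components of the dependency relation.
Indeed, by flatness the head of a jump forms a component of its own and is
determined by lower components through (ii). Every other component is determined
by lower components through (i).
\end{proof}

Property (i) is expressible in MSO without path equivalences. It is therefore
recognised by an unranked tree automaton (see \cite{Libkin}), computable in
primitive recursive time. We may assume that the state at a node determines its
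label and its intensional predicates. So we have a finite set $S$ of states, a
set $S_0\subseteq S$ of root states, and regular languages $L_s\subseteq S^*$. A
\emph{run} is an $S$-labeled tree in which the children of each node in state
$s$ spell a word of $L_s$. Property (ii) says that the set of states in each
$\sim_i$-class belongs to a certain family $\mathcal F_i\subseteq 2^S$.

A \emph{configuration} is a finite non-empty set $X$ with a state for each
element, and with equivalence relations
${\approx_1}\supseteq\dots\supseteq{\approx_k}$ such that $\approx_1$ has only
one class. We do not distinguish isomorphic configurations. We call $X$
\emph{admissible} if, for all $i$, the set of states of each $\approx_i$-class
is in $\mathcal F_i$.

A \emph{step} from $X$ gives each element in state $s$ a sequence of children
that spells a word of $L_s$. Two children are $\approx_i$-equivalent if their
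parents are, and their labels are $E_i$-equivalent. In this way the set $X^+$ of
all children is a configuration, unless it is empty. A \emph{completion} of $X$
is a finite forest of runs with set of roots $X$ in which all levels, regarded
as configurations in this way, are admissible.

Let $\mathcal U_n$ be the set of configurations that have a completion of height
at most $n$, and let $\mathcal U=\bigcup_n\mathcal U_n$. A configuration is
\emph{initial} if it consists of one element, with a state in $S_0$. By
Lemma~\ref{lem:colouring}, we have $Q_1\not\subseteq Q_2$ iff $\mathcal U$
contains an initial configuration.

We write $X\le X'$ if there is a state-preserving map $f\colon X'\to X$ that,
for all $i$, maps each $\approx_i$-class of $X'$ \emph{onto} an
$\approx_i$-class of $X$.

\begin{Lemma}\label{lem:upward}
Each $\mathcal U_n$ is upward closed under $\le$.
\end{Lemma}

\begin{proof}
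Let $f$ witness $X\le X'$, and take a completion of $X$. Give each $x'\in X'$ a
copy of the run rooted at $f(x')$, and extend $f$ to map every copied node to its
original. By induction on the level, $f$ maps each $\approx_i$-class onto an
$\approx_i$-class. Indeed, a class on the next level consists of the children,
with labels in one $E_i$-class, of the members of a class $K$. The set $f(K)$ is
a class, and $f$ maps the children of each node bijectively to the children of
its image. Hence every class of the new forest has the same set of states as a
class of the old one, and the new forest is a completion of $X'$ of the same
height.
\end{proof}

A sequence $X_1,X_2,\dots$ is \emph{bad} if there are no $i<j$ with
$X_i\le X_j$. A quasi-order without infinite bad sequences is a
\emph{well-quasi-order}; its upward closed sets have finite bases. We use the
following properties of Nash-Williams' \emph{better-quasi-orders} (bqos).

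\begin{Fact}[see \cite{NW,Marcone}]\label{fact:bqo}
Every bqo is a well-quasi-order. Finite quasi-orders are bqos, and so is the
intersection of two bqos on the same set. If $Z$ is a bqo, then each of the
following conditions defines a bqo $M\le M'$ on the finite multisets over $Z$:
\begin{enumerate}[(a)]
\item there is an injection $e\colon M\to M'$ with $z\le e(z)$ for all $z$;
\item for every $z'\in M'$ there is some $z\in M$ with $z\le z'$.
\end{enumerate}
\end{Fact}

\begin{Lemma}\label{lem:wqo}
The relation $\le$ is a well-quasi-order on configurations.
\end{Lemma}

\begin{proof}
Let $Z_{k+1}$ be $S$, ordered by equality. Let $Z_i$ be the set of non-empty
finite multisets over $Z_{i+1}$, ordered by the conjunction of (a) and (b). By
Fact~\ref{fact:bqo}, all $Z_i$ are bqos. If (a) and (b) hold, then there is a
surjection $f\colon M'\to M$ with $f(z')\le z'$ for all $z'$: invert $e$ on its
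image and use (b) elsewhere.

An $\approx_k$-class is a multiset of states, an $\approx_{k-1}$-class is a
multiset of $\approx_k$-classes, and so on. Thus a configuration is an element
of $Z_1$. Combining the surjections at all depths shows that $X\le X'$ in $Z_1$
implies $X\le X'$ as configurations.
\end{proof}

\begin{Proposition}\label{prop:flat-dec}
Over a local representation and a chain, the QCP for flat $Q_1$ is decidable.
\end{Proposition}

\begin{proof}
Counterexamples can be enumerated, so it suffices to give checkable certificates
for containment. Call a finite set $B$ of configurations an \emph{invariant} if
its upward closure ${\uparrow}B$ satisfies the following.
\begin{enumerate}[(1)]
\item No initial configuration is in ${\uparrow}B$.
\item If $X$ is admissible and some step from $X$ has $X^+=\emptyset$ or
      $X^+\in{\uparrow}B$, then $X\in{\uparrow}B$.
\end{enumerate}
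By induction on the height, (2) implies $\mathcal U\subseteq{\uparrow}B$. So an
invariant proves $Q_1\subseteq Q_2$. Conversely, $\mathcal U$ has a finite basis
by Lemmas~\ref{lem:upward} and~\ref{lem:wqo}. If $Q_1\subseteq Q_2$, this basis
is an invariant.

Condition (1) is clearly decidable. To decide (2), encode a step as a tree. Its
nodes of depth $i-1$ are the $\approx_i$-classes of $X$, for $1\le i\le k$. Its
nodes of depth $k$ are the elements of $X$, and below these come their children.
The set of such encodings is MSO-definable, and so are the relations $\approx_i$
on $X$ and on $X^+$, and admissibility. For a fixed configuration $Y$, the
statements $Y\le X$ and $Y\le X^+$ are expressible in MSO by quantifying over
the fibres of the map $f$. So (2) says that a computable MSO sentence holds in
all finite trees, which is decidable.
\end{proof}

Any MSO sentence without path equivalences can be added to property (i). Hence
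Proposition~\ref{prop:flat-dec} also holds for containment relative to a regular
tree language, such as a DTD.

\subsection{The Complexity for the Equal-Level Predicate}

A \emph{reset counter machine} is a finite automaton whose transitions carry
instructions $\mathrm{inc}_c$, $\mathrm{dec}_c$ or $\mathrm{reset}_c$, for
counters $c$. The counters start at $0$ and must not become negative.

\begin{Fact}\label{fact:ack}
\begin{enumerate}[(a)]
\item \textnormal{\cite{FFSS,Schmitz}} There is a primitive recursive $p$ such
      that every bad sequence in $\mathbb N^d$, ordered componentwise, whose
      $n$-th member has entries at most $(n+1)d$ for all $n$, has length at most
      $A(p(d))$.
\item \textnormal{\cite{Schnoebelen,Schmitz}} It is \cc{Ackermann}-hard to
      decide whether a reset counter machine can reach a given state.
\end{enumerate}
\end{Fact}

\begin{Proposition}\label{prop:ack}
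Let $\tau$ be local but not plain. The QCP over $\tau\cup\{\Lvl\}$ for flat
$Q_1$ is \cc{Ackermann}-complete.
\end{Proposition}

\begin{proof}
\emph{Upper bound.} We use Section~\ref{sec:flat-dec} with $k=1$. A
configuration is a non-zero vector in $\mathbb N^S$, and $X\le X'$ means that
$X$ is componentwise below $X'$ and has the same support. If we append to each
vector the indicator vector of its zero entries, this becomes the componentwise
order of $\mathbb N^{2|S|}$.

Suppose that $X\in\mathcal U_n\setminus\mathcal U_{n-1}$. In a completion of $X$
of height at most $n$, mark one node for each level and each state on that
level. Keep only the trees that contain a marked node. The sets of states of the
levels do not change. We obtain some $X_n\in\mathcal U_n$ with $X_n\le X$ and at
most $(n+1)|S|$ elements. By Lemma~\ref{lem:upward},
$X_n\notin\mathcal U_{n-1}$, and for the same reason the sequence
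$X_1,X_2,\dots$ is bad. Since $\mathcal U_{n+1}$ is obtained from $\mathcal U_n$
by an operation that does not depend on $n$, the sets $\mathcal U_n$ are constant
as soon as two consecutive ones agree. By Fact~\ref{fact:ack}(a), we have
$\mathcal U=\mathcal U_N$ for $N=A(p(2|S|))$.

So if $Q_1\not\subseteq Q_2$, some initial configuration has a completion of
height at most $N$. Mark nodes in it as before, and mark their ancestors as
well. Each node has at most $(N+1)|S|$ marked children. Let $q$ bound the numbers
of states of automata for the languages $L_s$. Among any $q$ consecutive unmarked
siblings, some can be deleted with their subtrees by the pumping argument for
words. This does not change the sets of states of the levels. Hence there is a
counterexample of height at most $N$ and degree at most $((N+1)|S|+1)q$. An
exhaustive search takes time elementary in $N$, $q$, $|S|$ and the input size. As
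$q$ and $|S|$ are primitive recursive in the input size, the problem is in
\cc{Ackermann}.

\emph{Lower bound.} A sequence of instructions can be executed iff, for every
counter $c$, the occurrences of $\mathrm{dec}_c$ can be mapped injectively to
earlier occurrences of $\mathrm{inc}_c$, with no $\mathrm{reset}_c$ in between.

Consider the combs whose spine word is the instruction sequence of a path from
the initial state to the target state. All nodes in the thread of an
$\mathrm{inc}_c$ carry the name $c$, and the other threads are single nodes
without a name. We impose two conditions.
\begin{itemize}
\item Every $\mathrm{dec}_c$ is on the level of the end of a thread named $c$.
\item Every node named $c$ that is not the end of its thread is on the level of
      a spine node whose label is not $\mathrm{reset}_c$.
\end{itemize}
Such threads exist iff the injections above exist; an unused increment gets a
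thread with one node. By Remark~\ref{rem:comb}, a flat term query checks all of
this. Now apply Fact~\ref{fact:ack}(b) and Lemma~\ref{lem:terms}(a), and note
that \cc{Ackermann} is closed under complement.
\end{proof}

This completes the proof of Theorem~\ref{thm:level}.

\subsection{A Lower Bound for Chains}

A \emph{nested counter system} \cite{DT} has a finite set of states and finitely
many transitions $(q_1,\dots,q_i)\to(q'_1,\dots,q'_j)$ with $1\le i,j\le k$. It
acts on finite unordered trees with at most $k$ levels that are labeled by
states. We call these trees \emph{stores}. A transition applies to a path
$v_1,\dots,v_i$ that starts at the root and is labeled $q_1,\dots,q_i$. It
relabels $v_\ell$ by $q'_\ell$ for $\ell\le\min(i,j)$. If $j>i$, it attaches
below $v_i$ a new path labeled $q'_{i+1},\dots,q'_j$. If $j<i$, it deletes the
subtree of $v_{j+1}$.

We write $C\sqsubseteq C'$ if there is an injection from $C$ to $C'$ that
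preserves the root, the labels and the child relation. Given an initial store, a
store $C$ is \emph{coverable} if $C\sqsubseteq C'$ for some reachable $C'$. A
transition can be copied along such an injection, so successors of coverable
stores are coverable.

\begin{Theorem}[Decker, Thoma \cite{DT}; see also \cite{BS}]\label{thm:ncs}
Given $k$, a nested counter system, an initial store and a target store, it is
$\Feps$-hard to decide whether the target is coverable.
\end{Theorem}

\begin{Proposition}\label{prop:eps}
Let $\tau$ be local but not plain. The QCP over $\tau$ and a chain given in the
input is $\Feps$-hard for flat $Q_1$.
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:terms}(a), and since $\Feps$ is closed under complement, it
suffices to reduce coverability to satisfiability of flat term queries with a
chain.

\emph{The spine.} The \emph{rank} of a node of a store is its depth plus one. We
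describe a store by listing the pairs (state, rank) of its nodes in some
preorder. In such a list, the parent of a node of rank $d+1$ is the last earlier
node of rank at most $d$. The spine letters are \emph{reads} $?(a,d)$ and
\emph{writes} $!(a,d)$. A spine word is a sequence of \emph{rounds}. The first
round writes the initial store, and the last round reads the target. Every other
round has the form
\[
 ?(q_1,1)\cdots{?(q_i,i)}\ \ !(q'_1,1)\cdots{!(q'_j,j)}\ \
 ?(a_1,d_1)\,!(a_1,d_1)\cdots{?(a_r,d_r)}\,!(a_r,d_r)
\]
for a transition $(q_1,\dots,q_i)\to(q'_1,\dots,q'_j)$, where $r\ge0$,
$2\le d_\ell\le k$, $d_1\le\min(i,j)+1$ and $d_{\ell+1}\le d_\ell+1$. An
automaton of polynomial size recognises these spine words.

Such a round reads a store and writes its successor under the transition.
Conversely, for every move $C\to C'$ there is a round that writes $C'$ and reads
a store $C^-\sqsubseteq C$. To get it, list the chosen path first, and omit those
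deleted nodes that are not on this path.

\emph{The equivalences.} For $0\le d\le k$, map each write of rank at most $d$ to
its rank, and all other labels to $\infty$. Let $E_d$ be the kernel of this map.
This defines a chain $\sim_0,\dots,\sim_k$ in which $\sim_0$ is $\Lvl$. Two
thread nodes on one level are $\sim_d$-equivalent iff their root paths pass
through the same writes of rank at most $d$. Hence:
\begin{itemize}
\item[($*$)] If $z$ and $z'$ are writes of ranks $d$ and $d+1$, then two nodes
of their threads on a common level are $\sim_d$-equivalent iff $z$ and $z'$
belong to the same written store and $z$ is the parent of $z'$ there.
\end{itemize}

\emph{The threads.} The thread of a read is a single node $\circ$. The thread of
a write $!(a,d)$ is either $\circ$, or its nodes have labels $(a,d,\varphi)$
whose phases $\varphi$ spell a word in
$\mathrm{wait}^*\,\mathrm{start}\,\mathrm{active}^*\,\mathrm{stop}$. We require
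the following.
\begin{enumerate}[(C1)]
\item Every read $?(a,1)$ is on the level of a node $(a,1,\mathrm{start})$.
\item Every node $(a,d,\mathrm{active})$ is on the level of a spine node. If
      that spine node is a read $?(b,d+1)$, then the active node is
      $\sim_d$-equivalent to a node $(b,d+1,\mathrm{start})$.
\item Every node $(a,d,\mathrm{stop})$ is on the level of $\bot$ or of a read of
      rank at most~$d$.
\end{enumerate}
After distinguishing cases by labels, these conditions define a non-recursive
predicate $\I{Ok}$. By Remark~\ref{rem:comb}, a flat term query accepts exactly
the combs described.

\emph{Correctness.} Suppose that the target is coverable. Choose rounds so that
each store that is read embeds into the store written in the round before. This
matches every read with an earlier write. Let the thread of a matched write of
rank $d$ have its start node on the level of its read. Let it stop at the next
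read of rank at most $d$, or at $\bot$ if there is none. Unmatched writes get the
thread $\circ$. Then (C1) and (C3) hold. While the thread matched with a read $p$
of rank $d$ is active, the reads of rank $d+1$ are children of $p$. So (C2)
follows from ($*$).

Conversely, take an accepted comb and a store $C$ that is read in one of its
rounds. From the root downwards, we assign to each node $p$ of $C$ a write $e(p)$
with the same state and rank, whose thread has its start node on the level where
$p$ is read. For the root, use (C1). Let $p$ have rank $d$, and let $p'$ be a
child of $p$. After the read of $p$, up to and including the read of $p'$, there
is no read of rank at most $d$. By (C3), the thread of $e(p)$ is active on the
level of $p'$. So (C2) provides $e(p')$, which is a child of $e(p)$ by ($*$).

The map $e$ is injective because a thread has at most one start node. The image
of the root lies above the first letter of the present round. So $C$ embeds into
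a store written in an earlier round. By induction on the rounds, all stores that
are read or written are coverable. In particular, the target is coverable.
\end{proof}

Propositions~\ref{prop:flat-dec} and~\ref{prop:eps} complete the proof of
Theorem~\ref{thm:path}. In contrast to Theorem~\ref{thm:level}, we do not know
whether its two complexity bounds are tight.

\section{Equivalence and Satisfiability}\label{sec:equiv}

\begin{Corollary}
\begin{enumerate}[(a)]
\item Theorems~\ref{thm:level} and~\ref{thm:path} also hold for query
      equivalence, if ``flat $Q_1$'' is replaced by ``both queries flat''.
\item Satisfiability of monadic datalog queries on ordered trees is undecidable
      over $\tau_o\cup\{\Root,\Leaf,\Ls,\Lvl\}$, that is, over the schema of
      Gottlob and Koch \textnormal{\cite{GK}} with the equal-level predicate.
\end{enumerate}
\end{Corollary}

\begin{proof}
(a) Equivalence amounts to two containments, which gives the upper bounds. For
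the lower bounds, $Q_1\subseteq Q_2$ holds iff the union of $Q_1$ and $Q_2$ is
equivalent to $Q_2$. In our reductions $Q_2$ is non-recursive, so it is flat, and
the union is flat whenever $Q_1$ is.

(b) With $\Root$, $\Leaf$ and $\Ls$, a query can itself check that every node has
exactly as many children as its label prescribes. The relations $\Suc_1$ and
$\Suc_2$ are expressed as in Lemma~\ref{lem:terms}(a). So Lemma~\ref{lem:queue}
applies without an error query.
\end{proof}

\end{document}
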